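# A Short Proof of Local Stability for an Equivariant Strong-Uncorrelating Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The strong-uncorrelating transform diagonalizes the covariance and the pseudo-covariance of a complex signal simultaneously. Douglas, Eriksson, and Koivunen introduced an equivariant algorithm for this transform. Their main theorem states that, for distinct and positive circularity coefficients, the only locally stable stationary point is a row-scaled strong-uncorrelating transform. This paper gives a shorter proof, in their setting of an invertible mixture and exact second-order statistics. The triangle inequality shows that the linearized update maps a certain box into its own interior, and this replaces their eigenvalue formulas. The proof covers both the differential form of the algorithm and the discrete update with any step size $0<\mu<1$. It also excludes some stationary points that the original analysis overlooks. The stable solution is unique up to the signs of its rows.

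## 1 Introduction

Complex-valued sources can sometimes be separated by second-order statistics alone, because their pseudo-covariance carries information that their covariance does not [1,2]. Consider the $m$-dimensional mixture $\mathbf x(k)=\mathbf A\mathbf s(k)$, where $\mathbf A$ is an invertible complex matrix. The sources have covariance $\mathbf I$ and pseudo-covariance $\boldsymbol\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_m)$, with *circularity coefficients* $1\ge\lambda_1\ge\dots\ge\lambda_m\ge0$. The corresponding statistics of the mixture are

$$\mathbf R=\mathbf A\mathbf A^H\qquad\text{and}\qquad \mathbf P=\mathbf A\boldsymbol\Lambda\mathbf A^T. \tag{1}$$

A *strong-uncorrelating transform* is a matrix $\underline{\mathbf W}$ for which

$$\underline{\mathbf W}\mathbf R\underline{\mathbf W}^H=\mathbf I\qquad\text{and}\qquad\underline{\mathbf W}\mathbf P\underline{\mathbf W}^T=\boldsymbol\Lambda. \tag{2}$$

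In [3], Douglas, Eriksson, and Koivunen extend the decorrelation method of [4] to compute such a transform adaptively. Their stability theorem [3, Theorem 3] is obtained by linearizing a differential equation, forming a $(4\times4)$ real matrix for each pair of outputs, and solving for the dominant eigenvalues of its two blocks in radicals. We know of no other proof of the theorem. Pairwise analyses of this kind are standard in source separation [5,6]; a recent treatment of real-valued ICA by traces and determinants appears in [7].

This paper proves the theorem with less computation. Stability follows from three one-line estimates on the moduli of complex entries. Instability follows from two signs, and the surviving solutions are read off from one scalar identity. Neither a matrix factorization nor a uniqueness theorem for (2) is needed. A separate short argument handles the nonzero singular stationary points, which are missing from [3].

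Three ingredients come from [3] and are rederived here: the use of the combined matrix $\mathbf W\mathbf A$, the diagonal form of the output statistics at an invertible stationary point, and the linearized operator. Bounding an operator in a weighted maximum norm is the classical method of diagonal dominance [8]. The contribution here is the observation that this method applies, because the two coefficients coupling a lower-triangular entry to its mirror image are nonnegative and sum to one.

## 2 Stability of the Adaptive Algorithm

Let $\mathrm{tri}[\cdot]$ set the entries strictly above the diagonal to zero. With exact statistics, the first algorithm of [3] is

$$\mathbf W(k+1)=\mathbf W(k)+\mu\Big(\mathbf I-\mathbf W(k)\mathbf R\mathbf W^H(k)-\mathrm{tri}[\mathbf W(k)\mathbf P\mathbf W^T(k)]\Big)\mathbf W(k), \tag{3}$$

where $\mu>0$. The analysis in [3] concerns its differential form

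$$\frac{d\mathbf W}{dt}=\Big(\mathbf I-\mathbf W\mathbf R\mathbf W^H-\mathrm{tri}[\mathbf W\mathbf P\mathbf W^T]\Big)\mathbf W. \tag{4}$$

The two systems have the same stationary points. Below, *unstable* means not stable in the sense of Lyapunov. Both theorems are proved in the Appendix, and the second is the main theorem of [3].

**Theorem 1.** *Under the model (1), every singular stationary point is unstable for (4), and for (3) with any $\mu>0$.*

**Theorem 2.** *Under the model (1), suppose that $\lambda_1>\dots>\lambda_m>0$. Then the solutions of*

$$\mathbf W\mathbf R\mathbf W^H=(\mathbf I+\boldsymbol\Lambda)^{-1}\qquad\text{and}\qquad\mathbf W\mathbf P\mathbf W^T=(\mathbf I+\boldsymbol\Lambda)^{-1}\boldsymbol\Lambda \tag{5}$$

*are exactly the matrices*

$$\mathbf W=\mathrm{diag}(\pm1,\dots,\pm1)\,(\mathbf I+\boldsymbol\Lambda)^{-1/2}\mathbf A^{-1}. \tag{6}$$

*Each is a locally exponentially stable stationary point of (4), and of (3) with any $0<\mu<1$. Every other stationary point is unstable for (4), and for (3) with any $\mu>0$.*

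*Remark.* For $\mathbf W$ in (6), the matrix $(\mathbf I+\boldsymbol\Lambda)^{1/2}\mathbf W$ satisfies (2). Changing the sign of a row preserves (5), so the uniqueness asserted in [3] must be understood up to these signs.

*Remark.* No step-size range is derived in [3]. The upper limit in Theorem 2 cannot be raised. By (11) below, the Jacobian of (3) at (6) has the eigenvalue $1-2\mu$, so these points are unstable for $\mu>1$.

## 3 Consequences for the Tracking Algorithm

The second algorithm of [3] works directly with the outputs $\mathbf y(k)=\mathbf W(k)\mathbf x(k)$:

$$\mathbf W(k+1)=\mathbf W(k)+\mu(k)\Big(\mathbf I-\mathbf y(k)\mathbf y^H(k)-\mathrm{tri}[\mathbf y(k)\mathbf y^T(k)]\Big)\mathbf W(k). \tag{7}$$

Averaging over $\mathbf x(k)$ with $\mathbf W(k)$ held fixed gives (3), since $\mathrm{tri}[\cdot]$ is linear. Theorems 1 and 2 therefore apply to the constant-step and differential averaged forms of (7). As in [3], this is a statement about the averaged dynamics, not about individual sample paths.

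## 4 Examples

Two examples show why the proof must examine more stationary points than [3] does.

1. *A singular point.* For $m=2$, the choice $\mathbf W\mathbf A=\mathrm{diag}((1+\lambda_1)^{-1/2},0)$ is stationary. It is nonzero, and $\mathbf W\mathbf R\mathbf W^H+\mathbf W\mathbf P\mathbf W^T=\mathrm{diag}(1,0)\neq\mathbf I$. It is thus absent from the list in [3, Theorem 2]. Theorem 1 shows that it is unstable.

2. *A point with the wrong phase.* For $m=1$ and $0<\lambda_1<1$, the choice $WA=\sqrt{-1}\,(1-\lambda_1)^{-1/2}$ is stationary. Its output pseudo-variance $-\lambda_1/(1-\lambda_1)$ is negative, whereas the proof in [3] takes this quantity to be positive. The imaginary term in (11) shows that the point is unstable.

Equations (10) and (11) below also correct two entrywise formulas in [3]. Equation (21) there holds only for real parts, and the indices on the right side of equation (23) there should be interchanged.

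## 5 Conclusions

For an invertible mixture with exact statistics and distinct positive circularity coefficients, the algorithm of [3] is locally stable only at the row-scaled strong-uncorrelating transform, taken with any row signs. At that solution, the ordering of the output powers makes the linearized update a contraction in a weighted maximum norm for all $0<\mu<1$. These results are local, and global convergence is not addressed.

## Appendix

The only outside result used is the linearization principle [9,10]. Let $F$ be a smooth vector field on a finite-dimensional real space, with derivative $F'$ at one of its zeros.

- For $dz/dt=F(z)$, the zero is locally exponentially stable if all eigenvalues of $F'$ have negative real part. It is unstable if one has positive real part.
- For $z\mapsto z+\mu F(z)$, the zero is locally exponentially stable if the spectral radius of $I+\mu F'$ is less than one. It is unstable if that radius exceeds one.

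In particular, a positive eigenvalue of $F'$ gives instability for both systems and every $\mu>0$.

We regard complex matrices as a real vector space and write $^*$ for entrywise conjugation. In the variable $\mathbf C=\mathbf W\mathbf A$, systems (3) and (4) take the above forms with

$$F(\mathbf C)=\mathbf M\mathbf C,\qquad \mathbf M=\mathbf I-\mathbf C\mathbf C^H-\mathrm{tri}[\mathbf S],\qquad\mathbf S=\mathbf C\boldsymbol\Lambda\mathbf C^T. \tag{8}$$

**Proof of Theorem 1.** Let $\mathbf C$ be singular with $\mathbf M\mathbf C=\mathbf 0$. Among the nonzero row vectors $\mathbf a$ with $\mathbf a\mathbf C=\mathbf 0$, choose one whose first nonzero entry, $a_p$, lies farthest to the right. Put $\mathbf b=\mathbf a\,\mathrm{tri}[\mathbf S]$. Then $\mathbf a\mathbf M=\mathbf a-\mathbf b$, and hence $\mathbf b\mathbf C=\mathbf 0$. For $j\le p$,

$$b_j=\sum_{i\ge j}a_is_{ij}=(\mathbf a\mathbf S)_j=0.$$

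The choice of $\mathbf a$ forces $\mathbf b=\mathbf 0$, so $\mathbf a\mathbf M=\mathbf a$.

Take $\mathbf v\ne\mathbf 0$ with $\mathbf C\mathbf v=\mathbf 0$. For any perturbation $\mathbf Z$, the product rule gives

$$\mathbf a\,F'[\mathbf Z]\,\mathbf v=\mathbf a\mathbf M\mathbf Z\mathbf v+\mathbf a\,\mathbf M'[\mathbf Z]\,\mathbf C\mathbf v=\mathbf a\mathbf Z\mathbf v.$$

The nonzero functional $\mathbf Z\mapsto\mathrm{Re}(\mathbf a\mathbf Z\mathbf v)$ is therefore a left eigenvector of $F'$ with eigenvalue $1$. ∎

**Proof of Theorem 2.** By Theorem 1, we need only consider invertible stationary points $\mathbf C$. At such a point $\mathbf M=\mathbf 0$. Thus $\mathrm{tri}[\mathbf S]=\mathbf I-\mathbf C\mathbf C^H$ is both triangular and Hermitian, so it is real and diagonal. Since $\mathbf S$ is symmetric,

$$\mathbf C\boldsymbol\Lambda\mathbf C^T=\mathbf D=\mathrm{diag}(d_i),\qquad\mathbf C\mathbf C^H=\mathbf G=\mathrm{diag}(g_i),\qquad g_i=1-d_i>0. \tag{9}$$

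Substituting $(\mathbf I+\boldsymbol\Delta)\mathbf C$ into (8) shows that, in the coordinate $\boldsymbol\Delta$, the derivative $F'$ is $-L$, where

$$L(\boldsymbol\Delta)=\boldsymbol\Delta\mathbf G+\mathbf G\boldsymbol\Delta^H+\mathrm{tri}[\boldsymbol\Delta\mathbf D+\mathbf D\boldsymbol\Delta^T].$$

Because $g_i+d_i=1$, its entries are

$$L(\boldsymbol\Delta)_{ij}=g_j\Delta_{ij}+g_i\Delta_{ji}^*,\qquad L(\boldsymbol\Delta)_{ji}=\Delta_{ji}+g_j\Delta_{ij}^*+d_j\Delta_{ij}\qquad(i<j), \tag{10}$$

$$L(\boldsymbol\Delta)_{ii}=2\,\mathrm{Re}\,\Delta_{ii}+2d_i\sqrt{-1}\;\mathrm{Im}\,\Delta_{ii}. \tag{11}$$

*Instability.* By (11), $2d_i$ is an eigenvalue of $L$. By (10), $L$ acts on real pairs $(\Delta_{ij},\Delta_{ji})$, $i<j$, through the matrix $\begin{bmatrix}g_j&g_i\\1&1\end{bmatrix}$, whose determinant is $d_i-d_j$. If either number is negative, then $L$ has a negative eigenvalue. Hence $\mathbf C$ is unstable unless

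$$d_1\ge\dots\ge d_m\ge0. \tag{12}$$

*Identification.* Assume (12) and put $\sigma_i=d_i/(1-d_i)$, so that $\sigma_1\ge\dots\ge\sigma_m\ge0$. As $\mathbf G$ is real, (9) gives $\mathbf C\boldsymbol\Lambda\mathbf C^T=\mathrm{diag}(\sigma_i)\,\mathbf C^*\mathbf C^T$. Cancelling $\mathbf C^T$ leaves

$$\lambda_jc_{ij}=\sigma_ic_{ij}^*\qquad\text{for all } i,j. \tag{13}$$

Every column of $\mathbf C$ has a nonzero entry. Taking moduli in (13), we see that each of the $m$ distinct numbers $\lambda_j$ occurs among the $\sigma_i$. Both lists are ordered, so $\sigma_i=\lambda_i$. Now (13) makes $\mathbf C$ diagonal and real, with $c_{ii}^2=g_i=(1+\lambda_i)^{-1}$. This is (6).

Conversely, the matrices (6) satisfy (5), and every solution of (5) is an invertible stationary point obeying (12). Thus (5) and (6) describe the same set.

*Stability.* At these points, $0<d_i<1$ and $0<g_1<\dots<g_m<1$. Choose $0<\theta<1$ with $g_i<\theta g_j$ whenever $i<j$. Consider the box of matrices $\boldsymbol\Delta$ whose entries have modulus at most $\theta$ above the diagonal and at most $1$ elsewhere. For $\boldsymbol\Delta$ in this box and $0<\mu<1$, let $\boldsymbol\Delta^+=\boldsymbol\Delta-\mu L(\boldsymbol\Delta)$. Then (10) and (11) give

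$$
\begin{aligned}
|\Delta^+_{ij}|&\le(1-\mu g_j)\,\theta+\mu g_i<\theta &&(i<j),\\
|\Delta^+_{ji}|&\le(1-\mu)+\mu(g_j+d_j)\,\theta<1 &&(i<j),\\
|\Delta^+_{ii}|&\le\max\{|1-2\mu|,\,|1-2\mu d_i|\}<1.
\end{aligned}
$$

The box is the compact unit ball of a norm, and $I-\mu L$ maps it into its interior. Hence $I-\mu L$ has spectral radius less than one, which proves stability for (3). Every eigenvalue $\zeta$ of $-L$ then satisfies $|1+\mu\zeta|<1$, so $\mathrm{Re}\,\zeta<0$, which proves stability for (4). ∎
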